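\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EX}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof that Convex Programming Finds a Dense Submatrix Hidden among Many Others}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of locating a dense block in a random binary matrix whose other blocks may also be dense. Olanubi, Agar, and Ames showed that a nuclear norm relaxation finds the block exactly when its density exceeds all the others by a suitable margin. We give a self-contained proof of their theorem in about a page. It has two steps: we write the objective as a sum of two functions, each minimized by the planted block, and we control the noise by one crude count of closed walks. The only outside facts used are the singular value decomposition and Markov's inequality. The proof gives explicit constants and needs fewer hypotheses than the original. Its first step also yields their guarantee for adversarial noise.
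\end{abstract}

\section{Introduction}

We study the \emph{densest submatrix problem}: choose $m$ rows and $n$ columns of a binary matrix so that they meet in as many ones as possible. The problem contains the maximum clique problem and is therefore NP-hard. Still, convex programming often solves it when the input has a planted solution.

Ames and Vavasis~\cite{AV} proved this for planted cliques and bicliques by minimizing the nuclear norm. Ames~\cite{Ames} added a penalty that tolerates missing entries, and Bombina and Ames~\cite{BA} analysed the resulting program for one dense block in a homogeneous background. Olanubi, Agar, and Ames~\cite{OAA} recently allowed the background to consist of many blocks of different densities. Their proof solves the Karush--Kuhn--Tucker conditions entry by entry, and then verifies the solution through a long series of estimates.

\subsection{Contributions}

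Our contribution is a short and elementary proof of the main theorem of~\cite{OAA}, which concerns the following model.

\begin{definition}[Planted Submatrix Model]\label{def:model}
Split the rows $[M]$ into sets $U_1,\dots,U_k$ and the columns $[N]$ into sets $V_1,\dots,V_k$. The matrix $A\in\{0,1\}^{M\times N}$ has independent entries, and those in $U_r\times V_s$ have mean $p_{rs}$. The \emph{planted block} is $U\times V:=U_1\times V_1$. We write
\[
m=|U|,\quad n=|V|,\quad p=p_{11},\quad q=\max_{(r,s)\ne(1,1)}p_{rs},\quad \Delta=p-q,\quad N^*=\max\{M,N\}.
\]
\end{definition}

We assume $N^*\ge3$ throughout. For square matrices and blocks, our argument gives the following.

\begin{theorem}[Recovery of a Square Block]\label{thm:square}
Suppose that $M=N$, $m=n$, $\Delta>0$, and
\[
\Delta m\ge120\sqrt{(qN+pm)\log N}.
\]
With probability at least $1-3N^{-5}$, the planted block is the unique densest $m\times m$ submatrix of $A$, and a convex program finds it in polynomial time.
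\end{theorem}

Section~\ref{sec:dsm} states the theorem of~\cite{OAA} in full (Theorem~\ref{thm:OAA}), the stronger form that we prove (Theorem~\ref{thm:main}), and the adversarial guarantee (Theorem~\ref{thm:adv}). It also explains which ingredients come from earlier work. The proofs are in Sections~\ref{sec:random} and~\ref{sec:adv}.

\section{The Densest Submatrix Problem}\label{sec:dsm}

\subsection{Notation and Relaxation}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the sum of the singular values, and $\ip{X}{Y}=\sum_{ij}X_{ij}Y_{ij}$. For $\gamma>0$, the relaxation is
\begin{equation}\label{eq:relax}
\min\ f(X):=\|X\|_*-\gamma\ip{A}{X}
\qquad\text{s.t.}\qquad \sum_{ij}X_{ij}=mn,\quad 0\le X_{ij}\le1 .
\end{equation}
In~\cite{OAA} the objective is $\|X\|_*+\gamma\sum_{ij}Y_{ij}$, where $Y\ge0$ must agree with $X$ on the zeros of $A$. For each $X$, the unique best choice is $Y_{ij}=(1-A_{ij})X_{ij}$, and it gives the value $f(X)+\gamma mn$. So the two programs are equivalent.

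Let $u$ and $v$ be the indicator vectors of $U$ and $V$, and let $X^*=uv^T$. We say that \eqref{eq:relax} \emph{recovers} $U\times V$ if $X^*$ is its unique minimizer. In that case $U\times V$ is also the unique densest $m\times n$ submatrix, because the indicator matrices of all $m\times n$ submatrices are feasible and have the same nuclear norm $\sqrt{mn}$.

\subsection{A Sufficient Condition for Random Matrices}

\begin{theorem}[{\cite[Theorem 2.1]{OAA}}, with explicit constants]\label{thm:OAA}
Let $c_2\ge12$ and $c_1=14c_2$. In the planted submatrix model, put $\tilde\sigma^2=q/(1-q)$ and $n_*=\min\{m,n\}$, and suppose that
\begin{equation}\label{eq:gap}
\Delta\ge c_1\max\left\{
\sqrt{\frac{\tilde\sigma^2N^*\log N^*}{mn}},\
\sqrt{\frac{p(1-p)\log N^*}{n_*}},\
\sqrt{\frac{\max\{\tilde\sigma^2,1\}(\log N^*)^3}{n_*}}\right\}.
\end{equation}
With probability at least $1-3(N^*)^{-5}$, the planted block is the unique densest $m\times n$ submatrix, and \eqref{eq:relax} recovers it whenever
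\begin{equation}\label{eq:gamma}
\frac{2}{\Delta\sqrt{mn}}\le\gamma\le\frac{c_2}{\Delta\sqrt{mn}}.
\end{equation}
\end{theorem}

The original statement has two more hypotheses, on the sizes of the other blocks. We do not need them. Its display (4c) omits the factor $c_1$, which the statement announces and the last display of the proof includes; see also Remark~\ref{rem:one}. The case of equal square blocks is \cite[Theorem 1.1]{OAA}.

It is just as easy to prove a stronger result, in which the background has no block structure.

\begin{theorem}\label{thm:main}
Let $A\in\{0,1\}^{M\times N}$ have independent entries, with mean $p$ on $U\times V$ and mean at most $q$ elsewhere, where $0\le q<p$. Put $\Delta=p-q$ and $d=qN^*+p\max\{m,n\}$. Let $\ell$ be a positive integer such that
\begin{equation}\label{eq:main}
\Delta\sqrt{mn}\ge48\sqrt{\ell d}.
\end{equation}
With probability at least $1-3N^*4^{-\ell}$, the program \eqref{eq:relax} recovers $U\times V$ whenever
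\begin{equation}\label{eq:range}
\frac{2}{\Delta\sqrt{mn}}\le\gamma\le\frac{1}{4\sqrt{\ell d}}.
\end{equation}
\end{theorem}

Here $d$ is an upper bound on the expected number of ones in any row or column of $A$.

\subsection{A Sufficient Condition for Adversarial Matrices}

Keep the partitions of Definition~\ref{def:model}, but let $A$ be deterministic. The \emph{density} of a binary vector is its fraction of ones.

\begin{theorem}[{\cite[Theorem 2.2]{OAA}}, with an explicit constant]\label{thm:adv}
Let $\delta,\tilde\delta\in[0,1]$ satisfy $\eta:=2\tilde\delta-\delta-1>0$, and let $c=\eta^2/25$. Suppose that
\begin{itemize}
\item each row and column of $A[U,V]$ has density at least $\tilde\delta$;
\item each row of $A[U^c,V]$ and each column of $A[U,V^c]$ has density at most $\delta$;
\item $A$ differs from $X^*$ in at most $cmn$ entries of each of the following sets: each diagonal block $U_r\times V_r$, the strip $U\times V^c$, the strip $U^c\times V$, and the union of the remaining blocks.
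\end{itemize}
Then \eqref{eq:relax} recovers $U\times V$ for $\gamma=1/(\eta\sqrt{mn})$.
\end{theorem}

\subsection{Relationship with Existing Proofs}

The proof in~\cite{OAA} follows~\cite{Ames,BA}. It defines a dual certificate in five cases, solves a linear system for further multipliers, and checks their signs. It then bounds the certificate in seven pieces, using Bernstein's inequality, the matrix Bernstein inequality~\cite{Tropp}, and a norm bound from~\cite{LvHY}. Hajek, Wu, and Xu~\cite{HWX} also construct multipliers, to obtain a deterministic recovery condition for a different, symmetric relaxation.

The closest argument to ours, and the shortest we know for a result of this kind, is that of Chen and Xu~\cite{CX} for a relaxation with a nuclear norm constraint; see also Chen, Sanghavi, and Xu~\cite{CSX}. They project the noise away from the planted vectors to get a subgradient of the nuclear norm, and the matrix $W$ in Lemma~\ref{lem:opt} is theirs. They then compare objective values through H\"older's inequality and an $\ell_1$ distance. For the noise they rely on two outside tools: spectral norm bounds for random matrices, and Bernstein's inequality.

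We replace the comparison by the observation that a certain matrix has its $mn$ largest entries on the planted block. This form loses no constants, so it also gives the exact value of $\gamma$ in Theorem~\ref{thm:adv}. More importantly, we replace both outside tools by the one-paragraph Lemma~\ref{lem:walk}. That lemma is a weak form of the matrix Bernstein inequality, proved by the trace method of Wigner~\cite{Wigner} and F\"uredi and Koml\'os~\cite{FK}. Two points make it sufficient. First, the logarithms in \eqref{eq:gap} let us skip the delicate part of the method, which is the encoding of repeated steps. Second, a scalar sum is a $1\times1$ matrix with many parallel edges, so the same count covers scalar sums.

\section{Derivation of the Guarantee in the Random Case}\label{sec:random}

\subsection{An Optimality Condition}

Let $P=uu^T/m$ and $Q=vv^T/n$ be the orthogonal projections onto $u$ and $v$. For any $M\times N$ matrix $E$, which we think of as the noise, define
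\begin{equation}\label{eq:B}
W=(I-P)E(I-Q),\qquad B=A-W=(A-E)+PE+EQ-PEQ.
\end{equation}

\begin{lemma}\label{lem:opt}
Suppose that $\gamma\|E\|<1$, and that every entry of $B$ in $U\times V$ exceeds every entry outside $U\times V$ by at least $1/(\gamma\sqrt{mn})$. Then \eqref{eq:relax} recovers $U\times V$.
\end{lemma}

\begin{proof}
Put $Z=X^*/\sqrt{mn}+\gamma W$ and $C=\gamma B-X^*/\sqrt{mn}$. Then $Z+C=\gamma A$, so
\begin{equation}\label{eq:split}
f(X)=\big(\|X\|_*-\ip{Z}{X}\big)-\ip{C}{X}.
\end{equation}
We have $Wv=0$, $W^Tu=0$ and $\|\gamma W\|<1$. Hence $Z$ has the singular value $1$, with singular vectors $u/\sqrt m$ and $v/\sqrt n$, and its other singular values are smaller. If $X=\sum_r\sigma_rx_ry_r^T$ is a singular value decomposition, it follows that
\[
\ip{Z}{X}=\sum_r\sigma_r\,x_r^TZy_r\le\|X\|_*,
\]
with equality exactly when $X$ is a nonnegative multiple of $X^*$. So $X^*$ is the only feasible minimizer of the first term in \eqref{eq:split}.

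By hypothesis, $C$ has its $mn$ largest entries in $U\times V$. A feasible $X$ has total mass $mn$, with between $0$ and $1$ on each entry, so $X^*$ also minimizes $-\ip{C}{X}$.
\end{proof}

\subsection{A Bound on the Noise}

\begin{lemma}\label{lem:walk}
Take finitely many independent random variables $\xi_e$ with $\EX\xi_e=0$ and $|\xi_e|\le1$. Place each in a fixed cell of a matrix with $a$ rows, and let $H_{ij}$ be the sum of those in cell $(i,j)$. Suppose that the variances in each row and in each column sum to at most $s$. Then, for every positive integer $\ell\le s$,
\[
\Pr\big(\|H\|\ge4\sqrt{\ell s}\big)\le a\,4^{-\ell}.
\]
\end{lemma}

\begin{proof}
View each $e$ as an edge joining its row to its column in a bipartite multigraph. Then
\[
\EX\|H\|^{2\ell}\le\EX\Tr\big[(HH^T)^\ell\big]=\sum\EX[\xi_{e_1}\cdots\xi_{e_{2\ell}}],
\]
where the sum is over closed walks $e_1,\dots,e_{2\ell}$ that start at a row. Call a step \emph{new} if its edge has not been used before. A walk that uses some edge exactly once contributes $0$. Any other walk has at most $\ell$ new steps, and it contributes at most the product of $\Var\xi_e$ over those steps, since $|\xi_e|\le1$. Fix the starting row and the positions of the $h\le\ell$ new steps; there are at most $a2^{2\ell}$ ways to do so. Now sum over the steps one at a time, from last to first. Each new step gives a factor of at most $s$. Each other step repeats one of at most $\ell$ edges, so it gives a factor of at most $\ell$. Since $s^h\ell^{2\ell-h}\le(\ell s)^\ell$, we obtain $\EX\|H\|^{2\ell}\le a(4\ell s)^\ell$. Markov's inequality finishes the proof.
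\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E=A-\EX A$ and $t=4\sqrt{\ell d/(mn)}$. Then $\Var E_{ij}\le\EX A_{ij}\le p$, and $t\le\Delta/12$ by \eqref{eq:main}. Since $pm,pn\le d$ and $\ell d\le\Delta^2mn\le(pm)(pn)$, we have $\ell\le\min\{pm,pn\}\le d$.

Apply Lemma~\ref{lem:walk} to $E$ with $s=d$, to each $1\times1$ matrix $(Ev)_i$ with $s=pn$, and to each $(E^Tu)_j$ with $s=pm$. Except with probability $(2M+N)4^{-\ell}$, we get, for all $i$ and $j$,
\begin{equation}\label{eq:noise}
\|E\|<4\sqrt{\ell d},\qquad
\frac{|(Ev)_i|}{n}\le4\sqrt{\frac{\ell p}{n}}\le t,\qquad
\frac{|(E^Tu)_j|}{m}\le4\sqrt{\frac{\ell p}{m}}\le t.
\end{equation}

Let $\gamma$ satisfy \eqref{eq:range}. The first bound gives $\gamma\|E\|<1$. The other two say that the entries of $EQ$ and $PE$ lie in $[-t,t]$. So do those of $PEQ$, which are zeros or averages of entries of $EQ$. At a position outside $U\times V$, at most one of these three matrices is nonzero. By \eqref{eq:B}, the entries of $B$ are therefore at least $p-3t$ in $U\times V$ and at most $q+t$ elsewhere. The difference is
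\[
\Delta-4t\ge\frac{2\Delta}{3}>\frac{1}{\gamma\sqrt{mn}},
\]
so Lemma~\ref{lem:opt} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:OAA}]
Take $\ell=\lceil3\log_2N^*\rceil\le6\log N^*$, so that $3N^*4^{-\ell}\le3(N^*)^{-5}$. Since $q\le\tilde\sigma^2$ and $p\le1\le\log N^*$, the first and third terms of \eqref{eq:gap} give
\[
\frac{\ell d}{mn}\le6\left(\frac{qN^*\log N^*}{mn}+\frac{p\log N^*}{n_*}\right)\le\frac{12\Delta^2}{c_1^2}\le\frac{\Delta^2}{16c_2^2}.
\]
Thus \eqref{eq:main} holds, and the range \eqref{eq:range} contains the range \eqref{eq:gamma}.
\end{proof}

The same $\ell$ gives Theorem~\ref{thm:square}, because $48\sqrt6<120$. The next remark justifies the running time.

\begin{remark}[Polynomial time]
The program \eqref{eq:relax} is a semidefinite program~\cite{RFP}, and an approximate solution is enough. On the event \eqref{eq:noise}, the entries of $C$ in the block exceed the others by at least $2\gamma\Delta/3-1/\sqrt{mn}\ge1/(3\sqrt{mn})$. If a feasible $X$ has mass $\mu$ outside the block, then \eqref{eq:split} gives $f(X)-f(X^*)\ge\mu/(3\sqrt{mn})$, while $|X_{ij}-X^*_{ij}|\le\mu$ for all $i,j$. So any feasible $X$ whose value is within $1/(7\sqrt{mn})$ of the optimum rounds to $X^*$.
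\end{remark}

\begin{remark}[The constant $c_1$]\label{rem:one}
Read literally, display (4c) of~\cite{OAA} is \eqref{eq:gap} with $c_1=1$. That version also holds with high probability, for any fixed $c_2$, if we quote a sharper bound on $\|E\|$. By \cite[Remark 4.12]{LvHY}, a matrix with independent centred entries in $[-1,1]$, whose variances sum to at most $d$ in each row and column, satisfies $\Pr(\|E\|\ge4\sqrt d+x)\le N^*e^{-x^2/K}$ for all $x\ge0$, where $K$ is universal.

With $c_1=1$ we have $d\le2\Delta^2mn/\log N^*$ and $(\log N^*)^3\le\Delta^2n_*$. Hence $\|E\|=O(\Delta\sqrt{mn/\log N^*})$ with probability $1-O((N^*)^{-5})$. For large $N^*$ we also have $\ell=\lceil3\log_2N^*\rceil\le n_*$. Lemma~\ref{lem:walk}, with $s=n$ and $s=m$, then bounds the averages in \eqref{eq:noise} by $t=4\sqrt{\ell/n_*}=O(\Delta/\log N^*)$, with the same probability. So $\gamma\|E\|<1$ and $t\le\Delta/12$ for large $N^*$, and the proof ends as before.
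\end{remark}

\section{Derivation of the Guarantee in the Adversarial Case}\label{sec:adv}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Take $E=A-X^*$, whose entries lie in $\{0,\pm1\}$. Split $E$ into its block diagonal part, the two strips, and the rest. The spectral norm is at most the Frobenius norm, and the spectral norm of a block diagonal matrix is the largest norm of a block. Each of the four parts therefore has norm at most $\sqrt{cmn}$, and $\gamma\|E\|\le4\sqrt c/\eta<1$.

Since $PX^*=X^*Q=X^*$, formula \eqref{eq:B} becomes $B=PA+AQ-PAQ$. An entry of $B$ in $U\times V$ is a column density of $A[U,V]$, plus a row density, minus the overall density. It is thus at least $2\tilde\delta-1$. Any other entry is zero, the density of a column of $A[U,V^c]$, or the density of a row of $A[U^c,V]$. It is thus at most $\delta$. The difference is at least $\eta=1/(\gamma\sqrt{mn})$, so Lemma~\ref{lem:opt} applies.
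\end{proof}

\section{Conclusions}

Both recovery guarantees of~\cite{OAA} follow from one splitting of the objective, and the random one needs only a count of walks in addition. In the random model, the other dense blocks matter only through their largest density $q$; their number and sizes play no role. We have not tried to optimize the constants or the logarithmic factor. Any sharper estimate of the noise can be used directly in Lemma~\ref{lem:opt}.

\begin{thebibliography}{99}

\bibitem{Ames}
B.~P.~W. Ames.
Guaranteed recovery of planted cliques and dense subgraphs by convex relaxation.
\emph{Journal of Optimization Theory and Applications}, 167(2):653--675, 2015.

\bibitem{AV}
B.~P.~W. Ames and S.~A. Vavasis.
Nuclear norm minimization for the planted clique and biclique problems.
\emph{Mathematical Programming}, 129(1):69--89, 2011.

\bibitem{BA}
P.~Bombina and B.~Ames.
Convex optimization for the densest subgraph and densest submatrix problems.
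\emph{SN Operations Research Forum}, 1(3), 2020. arXiv:1904.03272.

\bibitem{CSX}
Y.~Chen, S.~Sanghavi, and H.~Xu.
Improved graph clustering.
\emph{IEEE Transactions on Information Theory}, 60(10):6440--6455, 2014. arXiv:1210.3335.

\bibitem{CX}
Y.~Chen and J.~Xu.
Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices.
\emph{Journal of Machine Learning Research}, 17(27):1--57, 2016. arXiv:1402.1267.

\bibitem{FK}
Z.~F\"uredi and J.~Koml\'os.
The eigenvalues of random symmetric matrices.
\emph{Combinatorica}, 1(3):233--241, 1981.

\bibitem{HWX}
B.~Hajek, Y.~Wu, and J.~Xu.
Semidefinite programs for exact recovery of a hidden community.
In \emph{Conference on Learning Theory}, 2016. arXiv:1602.06410.

\bibitem{LvHY}
R.~Lata{\l}a, R.~van Handel, and P.~Youssef.
The dimension-free structure of nonhomogeneous random matrices.
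\emph{Inventiones Mathematicae}, 214(3):1031--1080, 2018.

\bibitem{OAA}
V.~Olanubi, P.~Agar, and B.~Ames.
Provably finding a hidden dense submatrix among many planted dense submatrices via convex programming.
arXiv:2601.03946, 2026.

\bibitem{RFP}
B.~Recht, M.~Fazel, and P.~A. Parrilo.
Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization.
\emph{SIAM Review}, 52(3):471--501, 2010.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{Wigner}
E.~P. Wigner.
Characteristic vectors of bordered matrices with infinite dimensions.
\emph{Annals of Mathematics}, 62(3):548--564, 1955.

\end{thebibliography}

\end{document}
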